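\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Does Drift Need Its Own Lemma? A Short Proof of the Dynamic Pseudo-Regret Bound for SPG-Select-R}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPG-Select-R is a restarted linear UCB policy with vector-valued feedback, for which Zhang et al.\ (2026) proved a high-probability dynamic pseudo-regret bound. Their proof, like the earlier scalar proofs, expands the parameter drift into increments and estimates a nonsymmetric matrix product for each increment. We give a self-contained proof of about one page without this analysis. When the ridge normal equations are paired with the estimation error, one Cauchy--Schwarz inequality bounds drift and regularization together. The noise needs one Gaussian integral and Markov's inequality. The policy, confidence radii, assumptions and failure probability are unchanged. The conclusion is stronger: its drift term is $2H^{3/2}P_T/\sqrt{\lambda}$, smaller than the original by the square root of the feature dimension.
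\end{abstract}

\section{Introduction}

A language-model agent that learns from practice must decide which task to attempt, and the value of each task changes as the agent improves. \citet{Zhang2026} model this decision as a linear bandit with vector-valued feedback and a drifting parameter matrix. Their policy, SPG-Select-R, maximizes an upper confidence bound (UCB) and clears its ridge statistics every $H$ rounds. Their main theorem bounds its dynamic pseudo-regret in terms of the parameter path length $P_T$.

The delicate part of such theorems has been the bias that drift causes in the ridge estimate. The established argument writes each parameter difference as a sum of increments and exchanges the order of summation. It must then control $A_t^{-1}\sum_{i\le j}\phi_i\phi_i^\top$, the inverse design matrix times a partial Gram matrix. This product is not symmetric. The first estimate for it \citep{Cheung2019} had a gap, and the repairs of \citet{Touati2020} and \citet{Zhao2021} use a trace bound that introduces the dimension. We ask: \emph{can the theorem be proved with no separate analysis of drift?}

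It can, and this gives three contributions. First, we bound drift by the inequality that is already needed for regularization, so partial Gram matrices never appear. Second, we bound all coordinates of the noise at once at a fixed round, with no stopping time or maximal inequality. Third, the shorter argument removes the dimension from the drift term and improves the rate under an oracle restart period.

\noindent\textbf{Related work.}
The closest proofs are those of \citet{Zhao2021}, \citet{Touati2020} and \citet{Wang2023}. The tools used here are known. The Cauchy--Schwarz step is a regularized matrix form of the projection bound of \citet[Lemma~8]{Zanette2020} for misspecified models, and \citet{Hu2026} treat drift as misspecification for other algorithms. The Gaussian integral is the method of mixtures \citep{Pena2009,Abbasi2011}. Our contribution is to apply these tools so that the drift lemma is unnecessary. Appendix~\ref{app:related} compares the arguments in detail.

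\section{Problem Setup}

We use the setting of \citet{Zhang2026}, writing $d$, $g_t$ and $\delta_t$ for their $d_f$, $\widehat{g}_t$ and $\widehat{\delta}_t$. There are $T$ rounds and a finite task pool $\cT$. Before round $t$ the learner sees a feature $\phi_{t,\tau}\in\R^d$ for each $\tau\in\cT$ and a weight vector $g_t\in\R^K$. It chooses $\tau_t$ and observes $\delta_t=\delta_t(\tau_t)$, where
\[
\delta_t(\tau)=W_t^{\star\top}\phi_{t,\tau}+\varepsilon_t(\tau)\in\R^K .
\]
The matrix $W_t^\star\in\R^{d\times K}$ is unknown and $\varepsilon_t(\tau)$ is noise. The mean reward of task $\tau$ is $q_t(\tau)=g_t^\top W_t^{\star\top}\phi_{t,\tau}$. We abbreviate $\phi_t=\phi_{t,\tau_t}$ and $\varepsilon_t=\varepsilon_t(\tau_t)$.

In the application, the features come from an encoder fitted during a warmup phase, and $g_t$ is a softmax of estimated skill gaps. Both lie in the Euclidean unit ball and are known before the round. Nothing else about their construction matters here. As in the original theorem, every probability is conditional on the warmup outputs.

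For matrices or vectors, write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. For $Q\succ0$, write $\|V\|_Q=\|Q^{1/2}V\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

\section{Method}
\label{sec:method}

We recall the policy, which we analyze without modification. Fix $\lambda>0$, $\rho\in(0,1)$ and $H\in\{1,\dots,T\}$ before the first round.

\noindent\textbf{Restarted ridge regression.}
Divide the rounds into $\lceil T/H\rceil$ consecutive epochs of length $H$, the last possibly shorter. Let $\cE_t$ consist of the rounds that precede $t$ in its epoch, and set
\[
A_t=\lambda I+\sum_{i\in\cE_t}\phi_i\phi_i^\top,\qquad
\widehat W_t=A_t^{-1}\sum_{i\in\cE_t}\phi_i\delta_i^\top,\qquad
w_t(\tau)=\|\phi_{t,\tau}\|_{A_t^{-1}}.
\]

\noindent\textbf{Gap-weighted UCB selection.}
Using a deterministic tie-breaking rule, SPG-Select-R chooses $\tau_t$ to maximize
\[
\cU_t(\tau)=g_t^\top\widehat W_t^\top\phi_{t,\tau}+\beta_t\|g_t\|_2\,w_t(\tau).
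\]
With $S$ and $\sigma$ the parameter bound and noise scale of Assumption~\ref{as:bounds}, the radii are
\begin{equation}
\beta_t=\sigma\sqrt{2K\log\frac{KT\det(A_t)^{1/2}}{\rho\lambda^{d/2}}}+\sqrt\lambda\,S,
\qquad \beta=\max_{t\le T}\beta_t .
\label{eq:beta}
\end{equation}

\section{Theoretical Analysis}

Appendix~\ref{app:proof} lists the assumptions, which are those of \citet{Zhang2026}, and contains the whole proof. The parameters may depend on the history, so the path length $P_T=\sum_{t<T}\|W_{t+1}^\star-W_t^\star\|_F$ is a random variable.

\begin{definition}
With $\tau_t^*$ a maximizer of $q_t$ over $\cT$, the dynamic pseudo-regret is
\[
R_T=\sum_{t=1}^T\bigl[q_t(\tau_t^*)-q_t(\tau_t)\bigr].
\]
\end{definition}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:linear} and~\ref{as:bounds} hold. With probability at least $1-\rho$, the policy of Section~\ref{sec:method} satisfies
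\[
R_T\le 2\beta\left\lceil\frac TH\right\rceil
\sqrt{\frac{(\lambda+1)dH}{\lambda}\log\Bigl(1+\frac{H}{\lambda d}\Bigr)}
+\frac{2}{\sqrt\lambda}\,H^{3/2}P_T .
\]
\end{theorem}

The main theorem of \citet[Section~5]{Zhang2026} is this statement with the last term multiplied by $\sqrt d$. It follows because $d\ge1$.

The proof is organized around the identity
\begin{equation}
\|V\|_{A_t}^2=\lambda\|V\|_F^2+\sum_{i\in\cE_t}\|V^\top\phi_i\|_2^2
\qquad (V\in\R^{d\times K}),
\label{eq:norm}
\end{equation}
which restates the definition of $A_t$. Lemma~\ref{lem:confidence} uses it twice. For a fixed $V$, the sum on the right is the variance proxy of the normalized noise in direction $V$. For $V$ equal to the estimation error, the first term pairs with the regularization bias and the others pair with the drift residuals. Lemma~\ref{lem:width} is the usual bound on the sum of widths, and optimism completes the proof.

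Given a budget $V_T\ge P_T$, Corollary~\ref{cor:oracle} tunes $H$ to obtain $\widetilde{\mathcal O}(d^{3/4}T^{3/4}V_T^{1/4})$ regret at $\lambda=1$, where \citet{Zhang2026} have $d^{7/8}$. At $\lambda=d$ the dimension factor becomes $d^{5/8}$.

\section{Conclusion}

The regret bound for SPG-Select-R requires only the steps used for stationary linear UCB with scalar rewards. Vector feedback changes the dimension of one Gaussian integral, and drift adds terms to one Cauchy--Schwarz inequality. The factor $\sqrt d$ in the original drift term came from the method of proof.

\appendix

\section{Related Work}
\label{app:related}

\noindent\textbf{Nonstationary linear bandits.}
The simplest earlier proofs that we know of for bounds of this form are the scalar ones of \citet[Lemma~2]{Zhao2021} for restarts and \citet[Section~4]{Touati2020} for sliding windows. Both expand the drift into increments, exchange sums, bound the coefficient of each increment, and finish with a trace estimate. \citet{Zhang2026} extend the first of these to vector feedback. \citet[Lemma~1]{Wang2023} simplify the discounted case by measuring bias and noise in one local norm, as we do, but still estimate the bias increment by increment. All four drift bounds contain $\sqrt{d/\lambda}$. Table~\ref{tab:compare} shows what changes here. Its first two rows also apply to the two scalar proofs, and improving their concentration inequality would not affect those rows.

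\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.17\linewidth}p{0.43\linewidth}p{0.33\linewidth}@{}}
\toprule
Step & \citet{Zhang2026} & This paper\\
\midrule
Drift & Expansion into increments, exchange of sums, and a trace bound for partial Gram products & One Cauchy--Schwarz inequality\\
Regularization & A separate estimate & The same inequality\\
Noise & Mixture supermartingale, optional stopping, union over coordinates and epochs & One integral, Markov's inequality, union over rounds\\
Sum of widths & Elliptical potential & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Misspecified regression.}
\citet[Lemma~8]{Zanette2020} show by a singular value decomposition that $n$ residuals of size $\epsilon$ move a ridge estimate by at most $\epsilon\sqrt n$ in the design norm. \citet{Bogunovic2021} give a kernel analogue. The second half of our Lemma~\ref{lem:confidence} rests on this principle and proves it in the form needed. \citet{Hu2026} reduce drift to misspecification and obtain the better rate $T^{2/3}P_T^{1/3}$. Their bounds concern other algorithms, hold in expectation and assume an oblivious parameter path, so they do not imply Theorem~\ref{thm:main}.

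\noindent\textbf{Concentration and potentials.}
The first half of Lemma~\ref{lem:confidence} is the mixture argument of \citet[Theorem~14.7]{Pena2009} and \citet{Abbasi2011}. Versions for vector-valued noise are due to \citet{Chowdhury2021} and \citet{Simpson2026}. A union bound over rounds is familiar from sliding-window analyses \citep{Russac2019}. It costs nothing here because the logarithm in \eqref{eq:beta} already contains $T$. Lemma~\ref{lem:width} is the elliptical potential lemma \citep{Dani2008,Abbasi2011} with the constant used by \citet{Zhang2026}. We include its standard proof, so that no cited result is used without proof.

\section{Proofs for Theoretical Analysis}
\label{app:proof}

\subsection{Assumptions}

Let $\cF_{t-1}$ be the information available before round $t$. In particular, $\delta_t$ is $\cF_t$-measurable.

\begin{assumption}
\label{as:linear}
For all $t$ and $\tau$, we have $\delta_t(\tau)=W_t^{\star\top}\phi_{t,\tau}+\varepsilon_t(\tau)$, where $W_t^\star$ is $\cF_{t-1}$-measurable and $\E[\varepsilon_t(\tau)\mid\cF_{t-1}]=0$.
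\end{assumption}

\begin{assumption}
\label{as:bounds}
The vectors $\phi_{t,\tau}$ and $g_t$ are $\cF_{t-1}$-measurable and have Euclidean norm at most one. For some constants $S,\sigma>0$ and all $t$, $\tau$ and $v\in\R^K$,
\[
\|W_t^\star\|_F\le S,\qquad
\E\bigl[\exp(v^\top\varepsilon_t(\tau))\mid\cF_{t-1}\bigr]\le\exp(\sigma^2\|v\|_2^2/2).
\]
\end{assumption}

The chosen task $\tau_t$ is $\cF_{t-1}$-measurable and $\varepsilon_t$ is $\cF_t$-measurable. Every $\cF_{t-1}$-measurable vector $v$ satisfies
\begin{equation}
\E\bigl[\exp\bigl(v^\top\varepsilon_t/\sigma-\|v\|_2^2/2\bigr)\bigm|\cF_{t-1}\bigr]\le1 .
\label{eq:mgf}
\end{equation}
For finitely valued $v$, this follows by splitting on the value of $(v,\tau_t)$. The general case follows by approximation and Fatou's lemma.

\begin{definition}
The variation seen at round $t$ is $p_t=\sum_{j\in\cE_t}\|W_{j+1}^\star-W_j^\star\|_F$.
\end{definition}

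\subsection{Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}
\label{lem:confidence}
With probability at least $1-\rho$, every $t\le T$ satisfies
\[
\|\widehat W_t-W_t^\star\|_{A_t}\le\beta_t+\sqrt H\,p_t .
\]
\end{lemma}

\begin{proof}
Fix $t$, let sums run over $i\in\cE_t$, and put $Z_t=\sum_i\phi_i\varepsilon_i^\top$. For a deterministic $V\in\R^{d\times K}$, apply \eqref{eq:mgf} with $v=V^\top\phi_i$ to the rounds of $\cE_t$, from last to first. By \eqref{eq:norm}, the result is
\[
\E\exp\bigl(\langle V,Z_t\rangle/\sigma-\tfrac12\|V\|_{A_t}^2\bigr)\le\exp\bigl(-\tfrac\lambda2\|V\|_F^2\bigr).
\]
The exponent on the left equals $\frac1{2\sigma^2}\|Z_t\|_{A_t^{-1}}^2-\frac12\|V-A_t^{-1}Z_t/\sigma\|_{A_t}^2$. Integrating both sides over $V\in\R^{d\times K}$, using Tonelli's theorem and cancelling $(2\pi)^{dK/2}$, gives
\[
\E\Bigl[\det(A_t)^{-K/2}\exp\bigl(\|Z_t\|_{A_t^{-1}}^2/(2\sigma^2)\bigr)\Bigr]\le\lambda^{-dK/2}.
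\]
By Markov's inequality at level $\rho/T$ and a union bound, with probability at least $1-\rho$ all $t\le T$ satisfy
\begin{equation}
\|Z_t\|_{A_t^{-1}}\le\sigma\sqrt{K\log\det(A_t/\lambda)+2\log(T/\rho)}\le\beta_t-\sqrt\lambda\,S .
\label{eq:noise}
\end{equation}

Now put $\Delta=\widehat W_t-W_t^\star$ and $b_i=(W_i^\star-W_t^\star)^\top\phi_i$. The triangle inequality gives $\|b_i\|_2\le p_t$. The definition of $\widehat W_t$ gives $A_t\Delta=Z_t-\lambda W_t^\star+\sum_i\phi_ib_i^\top$. Take the inner product with $\Delta$:
\begin{align*}
\|\Delta\|_{A_t}^2
&=\langle\Delta,Z_t\rangle+\Bigl[\langle\sqrt\lambda\,\Delta,-\sqrt\lambda\,W_t^\star\rangle+\sum_i\langle\Delta^\top\phi_i,b_i\rangle\Bigr]\\
&\le\|\Delta\|_{A_t}\|Z_t\|_{A_t^{-1}}+\|\Delta\|_{A_t}\sqrt{\lambda S^2+Hp_t^2}.
\end{align*}
Here Cauchy--Schwarz is applied to the bracket as a single inner product. The squared norms of its first arguments add up to $\|\Delta\|_{A_t}^2$ by \eqref{eq:norm}, and those of its second arguments to at most $\lambda S^2+Hp_t^2$. Hence $\|\Delta\|_{A_t}\le\|Z_t\|_{A_t^{-1}}+\sqrt\lambda\,S+\sqrt H\,p_t$, and \eqref{eq:noise} finishes the proof.
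\end{proof}

\begin{lemma}
\label{lem:width}
For any features in the unit ball and every epoch $\cE$,
\[
\sum_{t\in\cE}\|\phi_t\|_{A_t^{-1}}\le\sqrt{\frac{(\lambda+1)dH}{\lambda}\log\Bigl(1+\frac H{\lambda d}\Bigr)} .
\]
\end{lemma}

\begin{proof}
Let $u_t=\|\phi_t\|_{A_t^{-1}}^2\le1/\lambda$. Adding $\phi_t\phi_t^\top$ to $A_t$ multiplies its determinant by $1+u_t$. The arithmetic--geometric mean inequality for eigenvalues therefore gives
\begin{equation}
\prod_{t\in\cE}(1+u_t)=\det\Bigl(I+\frac1\lambda\sum_{t\in\cE}\phi_t\phi_t^\top\Bigr)\le\Bigl(1+\frac H{\lambda d}\Bigr)^d .
\label{eq:det}
\end{equation}
Since $u_t\le(1+u_t)\log(1+u_t)\le\frac{\lambda+1}{\lambda}\log(1+u_t)$, we get $\sum_{t\in\cE} u_t\le\frac{(\lambda+1)d}{\lambda}\log(1+\frac H{\lambda d})$. Finally, $\sum_{t\in\cE}\sqrt{u_t}\le(H\sum_{t\in\cE}u_t)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

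\begin{proof}
Put $D_t=\sqrt{H/\lambda}\,p_t$. Since $\|g_t\|_2\le1$ and $w_t(\tau)\le\lambda^{-1/2}$, on the event of Lemma~\ref{lem:confidence} we have, for all $t$ and $\tau$,
\[
\bigl|g_t^\top(\widehat W_t-W_t^\star)^\top\phi_{t,\tau}\bigr|
\le\|\widehat W_t-W_t^\star\|_{A_t}\|g_t\|_2\,w_t(\tau)
\le\beta_t\|g_t\|_2\,w_t(\tau)+D_t .
\]
Use this at $\tau_t^*$, then the maximality of $\cU_t(\tau_t)$, and then the same bound at $\tau_t$:
\[
q_t(\tau_t^*)\le\cU_t(\tau_t^*)+D_t\le\cU_t(\tau_t)+D_t\le q_t(\tau_t)+2\beta\,w_t(\tau_t)+2D_t .
\]
Each round belongs to at most $H$ of the sets $\cE_t$, so $\sum_tp_t\le HP_T$. Summing over $t$ yields
\[
R_T\le2\beta\sum_{t=1}^T\|\phi_t\|_{A_t^{-1}}+\frac2{\sqrt\lambda}H^{3/2}P_T .
\]
Apply Lemma~\ref{lem:width} to each of the $\lceil T/H\rceil$ epochs.
\end{proof}

\subsection{Oracle Choice of the Restart Period}

\begin{corollary}
\label{cor:oracle}
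Regard $K,S,\sigma,\rho$ as constants, and let $1\le\lambda\le d$. Let $V_T>0$ be a deterministic budget for which $H^\circ=(d\sqrt\lambda\,T/V_T)^{1/2}$ lies in $[1,T]$. Run the policy with $H=\lceil H^\circ\rceil$, and suppose that $P_T\le V_T$ almost surely. Then, with probability at least $1-\rho$,
\[
R_T=\widetilde{\mathcal O}\bigl(d^{3/4}\lambda^{-1/8}T^{3/4}V_T^{1/4}\bigr),
\]
where $\widetilde{\mathcal O}$ hides factors logarithmic in $T$.
\end{corollary}

\begin{proof}
The determinant of $A_t/\lambda$ is a partial product in \eqref{eq:det}, so $\log\det(A_t/\lambda)\le d\log(1+T)$. With $\lambda\le d$, this gives $\beta=\widetilde{\mathcal O}(\sqrt d)$. Since $\lceil T/H\rceil\le2T/H$ and $(\lambda+1)/\lambda\le2$, Theorem~\ref{thm:main} gives
\[
R_T=\widetilde{\mathcal O}\bigl(dT/\sqrt H+H^{3/2}V_T/\sqrt\lambda\bigr).
\]
At $H^\circ$ both terms equal $d^{3/4}\lambda^{-1/8}T^{3/4}V_T^{1/4}$, and $H^\circ\le H\le2H^\circ$.
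\end{proof}

\end{document}
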